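\documentclass[10pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}
\newcommand{\R}{\mathcal R}
\newcommand{\opp}{{\overline\sigma}}

\begin{document}

\title[Confining Sets in Muller Games]{Confining Sets and Alternating Traps in Muller Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grinshpun, Phalitnonkiat, Rubin and Tarfulea proved that a player wins a Muller game on a finite graph from some vertex exactly when that player, moving first, wins a finite game of alternating traps. They also proved that every winning first move lies in the player's winning region. We give a short, self-contained proof of both statements. It rests on one choice: a minimal set of vertices from which the opponent cannot always force the play to leave or to be won. The proof uses no attractors and no finite-memory strategies. It does not assume that Muller games are determined; this follows as a corollary.
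\end{abstract}

\maketitle

\section{Introduction}

In a Muller game \cite{M93}, two players named Red and Blue share out the vertices of a finite directed graph. They build an infinite walk by pushing a token, each step being chosen by the owner of the current vertex. Red's aim is that the set of vertices visited infinitely often should belong to a given family $\R$, and Blue's aim is that it should not. The vertices from which a player can guarantee success form that player's \emph{winning region}. Such games underlie the solution of Church's synthesis problem by B\"uchi and Landweber \cite{BL69}.

\subsubsection*{Characterization by alternating traps}
A \emph{Blue-trap} \cite{Z98} is a set of vertices inside which Red can hold the token forever, and a \emph{Red-trap} is the same with the colors exchanged. Grinshpun, Phalitnonkiat, Rubin and Tarfulea \cite{GPRT14} introduced the \emph{trap-depth game}, in which the players take turns shrinking the graph. Red must shrink it to a nonempty Blue-trap in $\R$, Blue must shrink it to a nonempty Red-trap not in $\R$, and whoever gets stuck loses. Their main theorem (Theorem~\ref{main} below) says the following, and likewise for Blue.
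\begin{quote}
Red wins the Muller game from some vertex exactly when Red, moving first, can win the trap-depth game. Every winning first move of Red is a subset of Red's winning region.
\end{quote}
The proof in \cite{GPRT14} first treats games with memoryless winning strategies. It then invokes finite-memory determinacy, builds a larger game whose vertices record the memory, and transfers chains of traps between the two games.

\subsubsection*{A proof by minimality}
We work in the original graph (section~\ref{proof}). Say that a set of vertices \emph{confines} Blue if, from some starting vertex, Blue has no strategy guaranteeing that either the token leaves the set or Blue wins. The set is not required to be a trap, or even to induce a game. The theorem comes down to one fact (Lemma~\ref{key}).
\begin{quote}
A minimal set that confines Blue is a legal move for Red, and Blue wins from no vertex of the game it induces.
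\end{quote}
Since we minimize over arbitrary sets, we may delete a single vertex $x$. This hands Blue a strategy that visits $x$, leaves the set, or wins, and the lemma follows by concatenating such strategies.

The ingredients have classical sources. Visiting targets in cyclic order is the device used by McNaughton \cite{M93} and Zielonka \cite{Z98}, and objectives of the form ``reach a set or win'' go back at least to Rabin \cite{R72}. The closest statements we know are those of Liang, Khoussainov and Xiao \cite{LKX23}. We compare the arguments in section~\ref{remarks}.

\section{Muller Games and Traps}

A \emph{Muller game} $G=(V,V_{\mathrm{Red}},E,\R)$ consists of a finite directed graph $(V,E)$ without dead ends, a set $V_{\mathrm{Red}}\subseteq V$, and a family $\R\subseteq 2^V$. Put $V_{\mathrm{Blue}}=V\setminus V_{\mathrm{Red}}$, $R_{\mathrm{Red}}=\R$ and $R_{\mathrm{Blue}}=2^V\setminus\R$. The letter $\sigma$ denotes either player, and $\opp$ denotes the opponent.

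A \emph{play} is an infinite walk $P$. It is \emph{won by $\sigma$} if the set $\inf(P)$ of vertices it visits infinitely often lies in $R_\sigma$. Thus a play and its suffixes have the same winner. A \emph{strategy} for $\sigma$ assigns to each finite walk ending in $V_\sigma$ a successor of its last vertex. Player $\sigma$ can \emph{force} a property of plays from $v$ if, for some strategy of $\sigma$, every play that starts at $v$ and follows the strategy has the property. A strategy sees the starting vertex, so a property that can be forced from every vertex can be forced by a single strategy. The \emph{winning region} $W_{G,\sigma}$ is the set of vertices from which $\sigma$ can force a win.

\begin{definition}
A set $X\subseteq V$ is a \emph{$\opp$-trap} if every vertex of $X\cap V_\opp$ has all its successors in $X$, and every vertex of $X\cap V_\sigma$ has at least one successor in $X$.
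\end{definition}

If the subgraph induced by $X$ has no dead ends, as is the case for a trap, then $G[X]$ denotes the Muller game on that subgraph. Vertices keep their owners and plays keep their winners. We need two standard observations.

\begin{lemma}\label{basic}
Let $G$ be a Muller game.
\begin{enumerate}
\item The regions $W_{G,\sigma}$ and $W_{G,\opp}$ are disjoint.
\item If $X$ is a $\opp$-trap, then $W_{G[X],\sigma}\subseteq W_{G,\sigma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), two winning strategies played against each other from the same vertex would give a play won by both players. For (2), player $\opp$ has no edge out of $X$. So a play of $G$ that starts in $X$ and follows a strategy of $\sigma$ for $G[X]$ is a play of $G[X]$.
\end{proof}

\section{The Game of Alternating Traps}

\subsection{Main Theorem}

The following is the game of \cite[Definition 3.2]{GPRT14}, described one move at a time.

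\begin{definition}
A \emph{legal move} for $\sigma$ in $G$ is a nonempty $\opp$-trap $X$ with $X\in R_\sigma$. In the \emph{trap-depth game on $G$ in which $\sigma$ goes first}, player $\sigma$ chooses a legal move $X$, and loses if there is none. The players then continue with the trap-depth game on $G[X]$ in which $\opp$ goes first.
\end{definition}

Consecutive moves are nested and belong to disjoint families. The chosen sets therefore decrease strictly, and the game always ends.

\begin{theorem}[{\cite[Theorem 3.4]{GPRT14}}]\label{main}
For every Muller game $G$ and player $\sigma$, the following are equivalent:
\begin{itemize}
\item $W_{G,\sigma}\neq\emptyset$;
\item going first, $\sigma$ has a winning strategy in the trap-depth game on $G$.
\end{itemize}
Furthermore, if such a strategy opens with $X$, then $X\subseteq W_{G,\sigma}$.
\end{theorem}

\subsection{Proof of Theorem~\ref{main}}\label{proof}

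\subsubsection{Finding One Move}

\begin{definition}
Fix $G$ and $\sigma$, and let $S\subseteq V$. A play \emph{escapes} $S$ if it visits a vertex outside $S$ or is won by $\opp$. The set $S$ \emph{confines} $\opp$ if there is a vertex from which $\opp$ cannot force the play to escape $S$.
\end{definition}

A play escapes $S$ as soon as one of its suffixes does. The empty set never confines $\opp$, while $V$ confines $\opp$ exactly when $W_{G,\opp}\neq V$.

\begin{lemma}\label{key}
Let $X$ be minimal under inclusion among the sets that confine $\opp$. Then $X$ is a legal move for $\sigma$, and $W_{G[X],\opp}=\emptyset$.
\end{lemma}
\begin{proof}
The set $X$ is nonempty. For each $x\in X$, minimality gives $\opp$ a strategy $\pi_x$ that forces the play to escape $X\setminus\{x\}$ from every vertex. That is,
\begin{equation}\label{star}
\text{every play that follows $\pi_x$ visits $x$ or escapes $X$.}
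\end{equation}

First, \emph{there is no $x\in X$ from which $\opp$ can force the play to escape $X$.} Otherwise $\opp$ could do so from every vertex, by following $\pi_x$ and switching strategies if the token reaches $x$; but $X$ confines $\opp$.

In particular, no vertex of $X\cap V_\opp$ has a successor outside $X$, and no vertex of $X\cap V_\sigma$ has all its successors outside $X$. So $X$ is a $\opp$-trap. Also $W_{G[X],\opp}=\emptyset$, since a strategy that wins from $x$ in $G[X]$, followed in $G$ for as long as the token stays in $X$, would force the play to escape $X$.

It remains to show that $X\in R_\sigma$. Suppose that $X\in R_\opp$. From any starting vertex, let $\opp$ play in phases, taking the vertices of $X$ as targets in cyclic order. In a phase with target $x$, player $\opp$ starts $\pi_x$ afresh and follows it until the token is at $x$. After one further arbitrary move, the next phase begins. If some phase never ends, then the play escapes $X$, by \eqref{star} applied to that phase. If every phase ends, then all vertices of $X$ are visited infinitely often. In that case the play $P$ either visits a vertex outside $X$ or has $\inf(P)=X\in R_\opp$, so again it escapes $X$. This contradicts the fact that $X$ confines $\opp$.
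\end{proof}

\subsubsection{Playing the Whole Game}

\begin{proposition}\label{strategy}
If $W_{G,\opp}\neq V$, then $\sigma$, going first, has a winning strategy in the trap-depth game on $G$.
\end{proposition}
\begin{proof}
Since $V$ confines $\opp$, there is a minimal set $X$ that does. By Lemma~\ref{key} it is a legal move; let $\sigma$ play it. Any reply $Y$ is a nonempty $\sigma$-trap in $G[X]$, so Lemmas~\ref{basic}(2) and~\ref{key} give
\[
W_{G[Y],\opp}\subseteq W_{G[X],\opp}=\emptyset .
\]
Hence $G[Y]$ satisfies the hypothesis again. Continuing in this way, $\sigma$ is never stuck, and so wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $W_{G,\sigma}\neq\emptyset$, then $W_{G,\opp}\neq V$ by Lemma~\ref{basic}(1), and Proposition~\ref{strategy} applies.

Conversely, let $X$ be the first move of any winning strategy for $\sigma$. Then $\opp$, going first, has no winning strategy in the trap-depth game on $G[X]$. By Proposition~\ref{strategy} with the players exchanged, $W_{G[X],\sigma}=X$. Lemma~\ref{basic}(2) now gives $\emptyset\neq X\subseteq W_{G,\sigma}$.
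\end{proof}

\subsection{Two Consequences}

The proof is complete, and at no point did it assume that the two winning regions cover $V$. We can now deduce this classical fact \cite{BL69}.

\begin{corollary}\label{det}
Every Muller game satisfies $W_{G,\mathrm{Red}}\cup W_{G,\mathrm{Blue}}=V$.
\end{corollary}
\begin{proof}
Suppose that the set $U$ of vertices in neither region is nonempty. A vertex of $U$ has no successor in its owner's winning region, and its successors do not all lie in the other player's winning region. So $G[U]$ has no dead ends, and a player who moves the token out of $U$ moves it into the opponent's winning region.

In $G[U]$, either Blue wins from every vertex or, by Proposition~\ref{strategy} and Theorem~\ref{main}, Red wins from some vertex. In both cases some player $\sigma$ has a strategy that wins $G[U]$ from some $u\in U$. Let $\sigma$ follow it in $G$, and switch to a winning strategy for $G$ if $\opp$ leaves $U$. This shows that $u\in W_{G,\sigma}$, a contradiction.
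\end{proof}

We can also describe the strategy of Proposition~\ref{strategy} in familiar terms. A \emph{$\sigma$-dominion} is a nonempty $\opp$-trap $D$ with $W_{G[D],\sigma}=D$.

\begin{corollary}\label{dominion}
The minimal sets confining $\opp$ are exactly the minimal $\sigma$-dominions. So if $W_{G,\sigma}\neq\emptyset$, then $\sigma$, going first, wins the trap-depth game by always choosing a minimal $\sigma$-dominion of the current game.
\end{corollary}
\begin{proof}
Every $\sigma$-dominion confines $\opp$, because $\sigma$ can keep the token in it and win. Every minimal set confining $\opp$ is a $\sigma$-dominion, by Lemma~\ref{key} and Corollary~\ref{det}. The two families therefore have the same minimal members.
\end{proof}

\section{Summary and Comparison with Earlier Work}\label{remarks}

We have derived Theorem~\ref{main} from the definitions by one minimality argument. The original proof \cite[section 3.2]{GPRT14} finds a legal move as a terminal strongly connected component of the graph of a memoryless strategy. This is why it needs the finite-memory theorem \cite{M93}, the game with memory, and the simulation in \cite[Lemma 3.13 and Theorem 3.14]{GPRT14}. Lemma~\ref{key} replaces all of these steps.

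The shortest other route we know goes through the recursion of McNaughton \cite{M93} and Zielonka \cite{Z98}, although we have not seen it written out for the trap-depth game. Liang, Khoussainov and Xiao \cite[Lemmas 4.5 and 4.7]{LKX23} give the relevant characterization in terms of traps, for bipartite graphs; see also \cite[Lemma 2.2]{LKX24}. Their first lemma says that, when $V\in R_\sigma$, player $\sigma$ wins from every vertex exactly when the same holds in the game induced by each proper $\sigma$-trap. Their second treats the case $V\in R_\opp$.

Theorem~\ref{main} can be obtained by induction from these two lemmas, or from the first together with determinacy. Either way, one constructs attractors, shows that their complements are traps, and passes from subtraps to traps. One then combines attractor strategies with strategies for subgames, inside a cyclic visit of the vertices. The second case, or the proof of determinacy, needs a further strategy construction. Of all this, our proof keeps the cyclic visit and one switch of strategies. The strategies $\pi_x$ come directly from minimality and need not be built. Determinacy is avoided by maintaining only that the opponent does not win, an idea familiar from Gale and Stewart \cite{GS53}.

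Eliminating one vertex at a time, with objectives that allow a player either to reach a target or to win, is also the method of Rabin \cite{R72}. Di Stasio and Vardi \cite[section 4]{DV26} give a modern account of it for Rabin games. For parity games, Le Roux \cite{LR18}, adapting a technique of Haddad \cite{H18}, proves memoryless determinacy without attractors. Our contribution is the observation that a minimal confining set has at once every property that the trap-depth game requires.

We make no claim that minimal confining sets can be found efficiently, or that playing them wins in the fewest rounds. The algorithms of \cite[section 4]{GPRT14} for parity games of bounded trap-depth are a separate result, which we have not reproved.

\end{document}
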